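\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\bphi}{{\boldsymbol\phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CovSel}{CovSel}

\begin{document}

\title{\bf Covariance Selection for Multivariate Functional Data via Dual Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns multivariate functional data whose component processes must
obey a prescribed conditional independence graph. Dey, Banerjee, Lindquist and
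Datta showed that, among partially separable Gaussian processes on a common
basis, passing to the graphical Gaussian process is equivalent to applying
Dempster's covariance selection to every coefficient covariance matrix. Their
proof rests on a series formula for the conditional cross-covariance function,
due to Zapata, Oh and Petersen. We give a self-contained proof that needs no
formula for conditional covariances, in finite or infinite dimensions.
Multiplying a coefficient vector by its precision matrix yields a linear
relation among three random variables, and both directions of the conditional
independence criterion can be read from it. The truncated version of the theorem
and the graph-constrained maximum likelihood estimate follow.
\end{abstract}

\noindent{\it Keywords:} Biorthogonality; Covariance selection; Functional data
analysis; Graphical Gaussian processes; Partial separability.

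\section{Introduction}\label{sec:intro}

In a Gaussian graphical model (GGM), a missing edge stands both for a conditional
independence and for a zero of the precision matrix. When the graph is
prescribed, the covariance selection of \citet{dempster} adjusts a covariance
matrix so that these zeros appear, while the variances and the covariances along
edges stay fixed.

Two lines of work place a whole random function at each node. A functional GGM
expands the functions in a basis and models the coefficients \citep{zhu,zapata}.
A graphical Gaussian process (GGP) imposes the graph directly on a
cross-covariance function \citep{ggp}. The main theorem of \citet{dey} links the
two: for a partially separable Gaussian process (GP), the GGP is obtained by
covariance selection on each coefficient vector separately.

The substance of that theorem is that two component processes are conditionally
independent exactly when the corresponding entry vanishes in every coefficient
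precision matrix $\Omega_l=(\omega_{lij})$. This criterion is due to
\citet{zapata}. Both they and \citet{dey} deduce it from Theorem~3 of
\citet{zapata}, which gives the conditional cross-covariance of components $i$
and $j$ as
\begin{equation}\label{eq:old}
K_{ij}(s,t)=\sum_l
\frac{-\omega_{lij}}{\omega_{lii}\omega_{ljj}-\omega_{lij}^2}\,\phi_l(s)\phi_l(t).
\end{equation}
On this route one expands $K_{ij}$ as a double series, removes the off-diagonal
terms, reduces conditioning on entire processes to conditioning on finitely many
coefficients, and evaluates what remains by the formula for a partitioned
inverse. The sum is then integrated against each basis function to recover its
terms. Related criteria are known in other settings. \citet{waghmare} use the
inverse of a correlation operator. That inverse can be unbounded here, since the
correlation matrices of the coefficients may approach singularity.
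\citet{peruzzi} treats several spatial covariance families, again by computing
the conditional cross-correlation function.

Our contribution is a proof that bypasses \eqref{eq:old} and each of the steps
just listed. Their place is taken by the identity \eqref{eq:key} below, which
comes from the fact that a precision matrix times its covariance matrix is the
identity. The device behind it is classical. Dual, or biorthogonal, variables
are a standard tool for Gaussian Markov fields \citep{rozanov67,rozanov82}. Up to
scale, they are also the residuals of the nodewise regressions used in
neighborhood selection \citep{mb}, which \citet{zhao} extend to functional data.
We claim only the resulting simplification of the proof.

\section{Two forms of graphical modeling for functions}\label{sec:rev}

We begin by fixing the definitions and the conventions that go with them.

\subsection{Partially separable functional GGM}\label{sec:fggm}

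Let $\calV=\{1,\ldots,q\}$ and let $\phi_1,\phi_2,\ldots$ be a finite or infinite
sequence of real functions on $\calD\subseteq\mathbb R^d$, orthonormal in
$L^2(\calD)$. The measure on $\calD$ is arbitrary, so a finite grid with counting
measure is allowed. A $q$-variate GP is {\em partially separable} if it has the
form
\begin{equation}\label{eq:ps}
w_0(s)=\sum_l\theta_l\phi_l(s),\qquad
\theta_l=(\theta_{1l},\ldots,\theta_{ql})'\sim N_q(0,\Sigma_l)
\ \mbox{ independently},
\end{equation}
with mean-square convergence at each $s\in\calD$. In the framework of
\citet{zapata}, on which \citet{dey} build, each $\Sigma_l$ is positive definite
(p.d.) and $\sum_l\tr\Sigma_l<\infty$. We keep the first convention and require
only $\sup_l\tr\Sigma_l<\infty$ in place of the second.

Given a $q$-variate GP $w(\cdot)$ and distinct $i,j\in\calV$, put
\begin{equation}\label{eq:R}
\calF=\sigma\{w_k(s):k\ne i,j,\ s\in\calD\},\qquad RZ=Z-\mathrm E[Z\mid\calF].
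\end{equation}
The residual map $R$ is an orthogonal projection on the space of
square-integrable random variables. Following \citet{dahlhaus} and \citet{ggp},
we call $w_i(\cdot)$ and $w_j(\cdot)$ {\em conditionally independent given the
rest} if $\Cov(Rw_i(s),Rw_j(t))=0$ for all $s,t\in\calD$.

\subsection{Graphical GP and covariance selection}\label{sec:ggp}

Fix an undirected graph $\calG=(\calV,E)$, and write
$\bar E=E\cup\{(i,i):i\in\calV\}$.

\begin{definition}[Graphical GP; \citealp{dey,ggp}]\label{def:ggp}
Let $C=(C_{ij})$ be a cross-covariance function. For a centered $q$-variate GP
$w(\cdot)$ with cross-covariance function $C^*=(C^*_{ij})$, the notation
$w(\cdot)\sim GGP(C,\calG)$ means that
\begin{enumerate}
\item[(a)] $C^*_{ij}=C_{ij}$ whenever $(i,j)\in\bar E$;
\item[(b)] $w_i(\cdot)$ and $w_j(\cdot)$ are conditionally independent given the
rest whenever $(i,j)\notin\bar E$.
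\end{enumerate}
\end{definition}

The case $i=j$ of (a) says that $w_i(\cdot)\sim GP(0,C_{ii})$.

\begin{definition}[Covariance selection; \citealp{dempster,speed}]\label{def:covsel}
For each p.d.\ $q\times q$ matrix $A$, exactly one p.d.\ matrix $M$ satisfies
\begin{enumerate}
\item[(a$'$)] $M_{ij}=A_{ij}$ whenever $(i,j)\in\bar E$;
\item[(b$'$)] $(M^{-1})_{ij}=0$ whenever $(i,j)\notin\bar E$.
\end{enumerate}
This matrix is denoted by $\CovSel(A,\calG)$.
\end{definition}

\section{The equivalence of functional GGM and graphical GP}\label{sec:theory}

\subsection{Covariance selection through dual variables}

The following is Theorem~1 of \citet{dey}. Their statement also takes
$w_0(\cdot)$ to be stationary, which neither proof uses.

\begin{theorem}\label{thm:main}
Suppose that $w_0(s)=\sum_l\theta_l\phi_l(s)$ and
$w(s)=\sum_l\theta^*_l\phi_l(s)$ are partially separable, with
$\theta_l\sim N_q(0,\Sigma_l)$ and $\theta^*_l\sim N_q(0,\Sigma^*_l)$, and that
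$w_0(\cdot)$ has cross-covariance function $C$. For every graph $\calG$ on
$\calV$,
\[
w(\cdot)\sim GGP(C,\calG)\quad\Longleftrightarrow\quad
\Sigma^*_l=\CovSel(\Sigma_l,\calG)\ \mbox{ for every } l.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, matches (a) with (a$'$) and (b) with
(b$'$). The first match is a comparison of coefficients. For the second, let
$\Omega_l=(\omega_{lij})=(\Sigma_l^*)^{-1}$ and introduce the {\em dual
variables} $\eta_l=(\eta_{1l},\ldots,\eta_{ql})'=\Omega_l\theta^*_l$. The map $R$
fixes $\eta_{il}$ and annihilates all but two terms of the sum that defines it,
so
\begin{equation}\label{eq:key}
\eta_{il}=\omega_{lii}\,R\theta^*_{il}+\omega_{lij}\,R\theta^*_{jl}.
\end{equation}
The left side is uncorrelated with $w_j(\cdot)$, and $R\theta^*_{jl}$ is not.
Hence $R\theta^*_{il}$ is uncorrelated with $w_j(\cdot)$ exactly when
$\omega_{lij}=0$.

The convention that $\Sigma^*_l$ is p.d., implicit in the original statement,
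cannot be dropped. Take $q=3$, no edges, $\Sigma_l=\lambda_lI_3$, and let every
entry of $\Sigma^*_l$ be $\lambda_l$. The three components of $w(\cdot)$ then
coincide and all residuals vanish. Thus (a) and (b) hold, although
$\CovSel(\Sigma_l,\calG)=\Sigma_l\ne\Sigma^*_l$.

\subsection{Truncation}

Since the sequence $(\phi_l)$ may be finite, Corollary~1.1 of \citet{dey} is a
special case of Theorem~\ref{thm:main} and needs no separate argument.

\begin{corollary}\label{cor:trunc}
Let $C^m$ be the cross-covariance function of $\sum_{l=1}^m\theta_l\phi_l(\cdot)$.
If the vectors $\theta^*_l\sim N_q(0,\CovSel(\Sigma_l,\calG))$ are independent,
then $\sum_{l=1}^m\theta^*_l\phi_l(\cdot)\sim GGP(C^m,\calG)$.
\end{corollary}

\section{Estimation}\label{sec:est}

For completeness we also derive the sample counterpart, Theorem~2 of \citet{dey},
on the maximum likelihood estimate (MLE). Let the truncated process be recorded
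at $s_1,\ldots,s_p$. As in their proof, the known vectors
$\bphi_l=(\phi_l(s_1),\ldots,\phi_l(s_p))'$, $l\le m$, are taken to be
orthonormal. One observation, stacked by variable, then has covariance matrix
$C^m=\sum_{l=1}^m\Sigma_l\otimes\bphi_l\bphi_l'$.

\begin{theorem}\label{thm:mle}
For independent observations $X_1,\ldots,X_N$, set
$S=N^{-1}\sum_nX_nX_n'$ and $S_l=(I_q\otimes\bphi_l')S(I_q\otimes\bphi_l)$.
Whenever the matrices $\CovSel(S_l,\calG)$ are defined, the unique MLE of $C^m$
under the constraint {\rm (b)} is
\[
\widehat{C^m}=\sum_{l=1}^m\CovSel(S_l,\calG)\otimes\bphi_l\bphi_l'.
\]
\end{theorem}

Here $\CovSel(S_l,\calG)$ is defined as soon as $S_l$ agrees on $\bar E$ with
some p.d.\ matrix, which holds almost surely if $N\ge q$. The proof is in
Appendix~\ref{app:mle}. Once the constraint has been expressed through precision
matrices, it is the classical likelihood argument for covariance selection.

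\section{Discussion}

Theorem~\ref{thm:main} asks only whether a conditional covariance vanishes, and
\eqref{eq:key} decides this without finding its value. Beyond elementary Hilbert
space theory, the proof uses only that uncorrelated jointly Gaussian families are
independent. Dempster's theorem enters solely to give meaning to the symbol
$\CovSel$.

If the value is wanted, the same identity supplies it. Let $M_l$ be the
$2\times2$ block of $\Omega_l$ indexed by $\{i,j\}$, which is also the covariance
matrix of $(\eta_{il},\eta_{jl})'$. Using \eqref{eq:key} for both $i$ and $j$
gives $(R\theta^*_{il},R\theta^*_{jl})'=M_l^{-1}(\eta_{il},\eta_{jl})'$. These
residual pairs are therefore independent over $l$ with covariance matrices
$M_l^{-1}$, and \eqref{eq:old} follows by continuity of $R$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $\Sigma_l=(\sigma_{lij})$ and $\Sigma^*_l=(\sigma^*_{lij})$. We work in the
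Hilbert space of centered square-integrable random variables, where $\perp$ means
zero covariance.

\medskip\noindent{\em Step 1: Comparing coefficients.}
This step is routine, and its use for (a) follows \citet{dey}. Fix $k\in\calV$
and a variable $Z$, and let $a_l=\Cov(Z,\theta^*_{kl})$. The $\theta^*_{kl}$,
$l\ge1$, are orthogonal with bounded variances, so $\sum_la_l^2<\infty$ by
Bessel's inequality. Hence $\sum_la_l\phi_l$ converges in $L^2(\calD)$ as well as
pointwise, and
\[
\Cov(Z,w_k(s))=\sum_la_l\phi_l(s),\qquad
a_l=\int_\calD\Cov(Z,w_k(s))\,\phi_l(s)\,ds.
\]
In particular, the families $\{w_k(s)\}_{s\in\calD}$ and $\{\theta^*_{kl}\}_{l}$
have the same orthogonal complement, and so the same closed linear span $H_k$.

Taking $k=i$ and $Z=w_j(t)$ gives
\[
C^*_{ij}(s,t)=\sum_l\sigma^*_{lij}\phi_l(t)\phi_l(s),\qquad
\sigma^*_{lij}\phi_l(t)=\int_\calD C^*_{ij}(s,t)\,\phi_l(s)\,ds,
\]
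and the same formulas hold without stars. No $\phi_l$ vanishes identically, so
\begin{equation}\label{eq:a}
C^*_{ij}=C_{ij}\quad\Longleftrightarrow\quad
\sigma^*_{lij}=\sigma_{lij}\ \mbox{ for all } l.
\end{equation}

\medskip\noindent{\em Step 2: Dual variables.}
Fix $i\ne j$ and take $R$ from \eqref{eq:R}. As $R$ is an orthogonal projection,
$\Cov(Rw_i(s),Rw_j(t))=\Cov(Rw_i(s),w_j(t))$. Conditional independence therefore
means $RH_i\perp H_j$, that is, $R\theta^*_{il}\perp H_j$ for all $l$.

The vector $\eta_l=\Omega_l\theta^*_l$ satisfies
$\Cov(\eta_l,\theta^*_l)=\Omega_l\Sigma^*_l=I_q$ and is independent of
$\theta^*_{l'}$ for $l'\ne l$. Thus $\eta_{kl}\perp H_{k'}$ whenever $k\ne k'$. By
joint normality, $\eta_{il}$ and $\eta_{jl}$ are independent of $\calF$, so $R$
fixes them. For $k\ne i,j$, the map $R$ annihilates each $w_k(s)$, and hence all
of $H_k$. Applying $R$ to $\eta_{il}=\sum_k\omega_{lik}\theta^*_{kl}$ now gives
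\[
\omega_{lii}\,R\theta^*_{il}+\omega_{lij}\,R\theta^*_{jl}=\eta_{il}\perp H_j.
\]
Since $\omega_{lii}>0$, we have $R\theta^*_{il}\perp H_j$ if and only if
$\omega_{lij}R\theta^*_{jl}\perp H_j$. But $R\theta^*_{jl}$ is not orthogonal to
$H_j$. Indeed, it is nonzero because
$\Cov(R\theta^*_{jl},\eta_{jl})=\Cov(\theta^*_{jl},\eta_{jl})=1$, and so
$\Cov(R\theta^*_{jl},\theta^*_{jl})=\Var(R\theta^*_{jl})>0$. Consequently
\begin{equation}\label{eq:b}
\begin{array}{c}
w_i(\cdot)\mbox{ and }w_j(\cdot)\mbox{ are conditionally}\\
\mbox{independent given the rest}
\end{array}
\quad\Longleftrightarrow\quad \omega_{lij}=0\ \mbox{ for all } l.
\end{equation}

By \eqref{eq:a} and \eqref{eq:b}, conditions (a) and (b) hold if and only if
(a$'$) and (b$'$) hold with $A=\Sigma_l$ and $M=\Sigma^*_l$ for every $l$.
\end{proof}

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

\begin{proof}
Put $Q_l=\Sigma_l^{-1}$ and $\widehat\Sigma_l=\CovSel(S_l,\calG)$. By
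\eqref{eq:b}, the constraint says that every $Q_l$ vanishes outside $\bar E$. The
observations lie in the fixed subspace
$\mathbb R^q\otimes\mathrm{span}(\bphi_1,\ldots,\bphi_m)$. Their orthonormal
coordinates there, $(I_q\otimes\bphi_l')X_n$, are independent $N_q(0,\Sigma_l)$
vectors. Maximizing the likelihood therefore amounts to minimizing
\[
\sum_{l=1}^m\{\tr(Q_lS_l)-\log\det Q_l\}.
\]
Since $S_l$ and $\widehat\Sigma_l$ agree on $\bar E$, a feasible $Q_l$ has
$\tr(Q_lS_l)=\tr(Q_l\widehat\Sigma_l)$. The $l$th summand then equals
$\log\det\widehat\Sigma_l+\sum_{r=1}^q(\mu_r-\log\mu_r)$, where the $\mu_r>0$ are
the eigenvalues of $\widehat\Sigma_l^{1/2}Q_l\widehat\Sigma_l^{1/2}$. The
function $\mu-\log\mu$ has its only minimum at $\mu=1$. The unique minimizer is
thus $Q_l=\widehat\Sigma_l^{-1}$, which is feasible by (b$'$).
\end{proof}

\end{document}
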